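# Joint Nonanticipative Rate Distortion Function of Gaussian Markov Processes: A Short Proof by Change of Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-horizon joint nonanticipative rate distortion function (NRDF) of a pair of jointly Gaussian Markov vector processes, with one square-error constraint for each process, is revisited. Charalambous and Stylianou expressed it as a log-determinant minimization and gave a linear realization of an optimal test channel. A short, self-contained proof of their theorem is presented. The lower bound rests on one identity: a product of ratios of Gaussian densities has mean one along every fixed path of estimates. No reduction to Gaussian, linear or Markov test channels is needed. Singular initial and noise covariances are allowed, with determinants taken on the supporting subspaces, and the minimum is shown to be attained.

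## I. Introduction

The nonanticipatory epsilon entropy of Gorbunov and Pinsker [1], also called the nonanticipative or sequential rate distortion function, is the least mutual information between a source and a causal reproduction of prescribed fidelity. Its uses include

1) bounds on the rates of causal and zero-delay codes [2];

2) limits of control over communication channels [3];

3) the design of filters that meet a fidelity requirement [4].

For Gaussian Markov sources with square-error fidelity, the scalar problem was solved in [5]. Tanaka, Kim, Parrilo and Mitter [6] reduced the vector problem with positive definite noise to a determinant maximization, and optimal realizations were studied in [4], [7]. Charalambous and Stylianou [8, Theorem 4] obtained the characterization and the realization for a pair of vector processes with individual fidelity criteria. That theorem is the subject of this paper.

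Its difficult half is the lower bound, which must hold for every causal test channel. The existing derivations shrink the class of test channels until the information can be computed. In varying order, they

- replace the joint law by a Gaussian one, and check that the source and causality are preserved and the information does not grow;
- remove the dependence of the test channel on past source symbols;
- turn the resulting linear channel into one whose output is a conditional mean, and compare the informations again.

These steps appear in [6, Lemmas 1 and 2], [9, Lemmas 1–3] and [8, Theorems 1–3], where the first two are quoted from earlier work. Gaussian replacement is still used in the recent extensions [10], [11]. The entropy power method of [12] avoids it, but for vector sources gives explicit bounds rather than the exact formula.

The proof below needs none of the three reductions. They are replaced by Lemma 1, whose proof is a few lines, and the inequality $\log z\le z-1$.

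Several ingredients are old. Bounding mutual information by a trial likelihood ratio is the classical duality method of rate distortion theory [13], [14]; see [15] for variational formulas for directed information. The induction in Lemma 1 follows the prediction and update steps of the Kalman filter [16]. The realization is that of [8], and we verify it by the usual Gaussian backward channel. The contribution is the use of the particular ratio (II.4), which makes the duality method exact for this problem. We know of no earlier proof along these lines.

### A. Problem Statement and Main Results

Let $X_t=(X_{1,t}^{\mathsf T},X_{2,t}^{\mathsf T})^{\mathsf T}$, with $X_{i,t}\in\mathbb R^{p_i}$ and $p=p_1+p_2$, be generated by

$$X_t=A_{t-1}X_{t-1}+N_t,\qquad t=1,\dots,n,\qquad X_0=0,\quad A_0=0. \tag{I.1}$$

The $A_t$, $t\ge1$, are arbitrary nonrandom matrices. The $N_t$ are independent zero-mean Gaussian vectors with covariances $Q_t\succeq0$. This is the model of [8], in which $N_1$ is the initial state and $N_t=B_{t-1}W_t$ for $t\ge2$.

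A reproduction $Y^n=(Y_1,\dots,Y_n)$, with $Y_t\in\mathbb R^p$ partitioned like $X_t$, is called *admissible* for $\Delta_1,\Delta_2\in[0,\infty)$ if it meets two conditions.

**(C)** For $t<n$, $Y^t$ and $(X_{t+1},\dots,X_n)$ are conditionally independent given $X^t$.

**(D)** $\frac1n\sum_{t=1}^n\mathbf E\|X_{i,t}-Y_{i,t}\|^2\le\Delta_i$ for $i=1,2$.

The normalization in (D) is that of the constraint set in [8, Theorem 4]. The joint NRDF is

$$R(\Delta_1,\Delta_2)\triangleq\inf\{I(X^n;Y^n):\ Y^n\text{ admissible}\}\in[0,\infty]. \tag{I.2}$$

For the source (I.1) we prove

(R1) a log-determinant lower bound on the information of every admissible reproduction (Theorem 1);

(R2) the realization and the characterization of [8, Theorem 4], including the existence of a minimizer (Theorem 2).

As a by-product, when all $Q_t\succ0$ and $R<\infty$, the conditional mean process of every optimal reproduction is distributed as such a realization (Corollary 1).

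## II. Lower Bound on the Joint NRDF by a Change of Measure

### A. Notation

Logarithms are natural. The range and the pseudoinverse of a matrix $S$ are $\operatorname{ran}S$ and $S^\dagger$. We write $U\in G(m,S)$ if $U$ is Gaussian with mean $m$ and covariance $S\succeq0$. The density of $G(0,S)$ with respect to Lebesgue measure on $\operatorname{ran}S$ is $\phi_S$, with $\phi_0=1$.

For $0\preceq S\preceq S'$, both determinants in the ratio $|S'|/|S|\in[1,\infty]$ are taken on $\operatorname{ran}S'$, and the ratio is $1$ if $S'=0$. For $S'\succ0$ this is the ordinary ratio. Otherwise the ordinary ratio would read $0/0$.

Two elementary facts will each be used twice.

**(F1)** If $\mathbf E\{UU^{\mathsf T}\}=S$, then $\mathbf E\log\phi_S(U)=-\frac12\log|2\pi eS|$, with the determinant taken on $\operatorname{ran}S$. This holds whether or not $U$ is Gaussian, because $\mathbf E\{U^{\mathsf T}S^\dagger U\}=\operatorname{rank}S$.

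**(F2)** If $f(U)=g(U')$ a.s. and the real variable $f(U)$ has no atoms, then $I(U;U')=\infty$. Indeed, the set $\{f(u)=g(u')\}$ has measure one under $\mathbf P_{U,U'}$ and measure zero under $\mathbf P_U\times\mathbf P_{U'}$.

### B. Error Sequences and Their Likelihood Ratios

**Definition 1.** An *error sequence* is a tuple $\Sigma=(\Sigma_1,\dots,\Sigma_n)$ of symmetric $p\times p$ matrices such that, with $\Sigma_0=0$,

$$0\preceq\Sigma_t\preceq\Sigma_t^-\triangleq A_{t-1}\Sigma_{t-1}A_{t-1}^{\mathsf T}+Q_t,\qquad t=1,\dots,n. \tag{II.1}$$

Its *rate* is

$$r(\Sigma)\triangleq\frac12\sum_{t=1}^n\log\frac{|\Sigma_t^-|}{|\Sigma_t|}. \tag{II.2}$$

The set $\mathcal M(\Delta_1,\Delta_2)$ consists of the error sequences whose diagonal blocks $\Sigma_{ii,t}\in\mathbb R^{p_i\times p_i}$ satisfy $\frac1n\sum_t\operatorname{tr}\Sigma_{ii,t}\le\Delta_i$ for $i=1,2$.

The vector $X_t$ lies a.s. in the subspace

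$$\mathbb S_t\triangleq\operatorname{ran}\operatorname{cov}(X_t)=A_{t-1}\mathbb S_{t-1}+\operatorname{ran}Q_t,\qquad \mathbb S_0=\{0\}. \tag{II.3}$$

Induction in (II.1) gives $\Sigma_t\preceq\Sigma_t^-\preceq\operatorname{cov}(X_t)$, so $\operatorname{ran}\Sigma_t\subseteq\operatorname{ran}\Sigma_t^-\subseteq\mathbb S_t$. We call $\Sigma$ *regular* if these three spaces coincide for every $t$. When all $Q_t\succ0$, this just means that all $\Sigma_t\succ0$.

For a regular $\Sigma$ and points $x_s,m_s\in\mathbb S_s$, with $m_0=0$, put

$$L_t(x^t,m^t)\triangleq\prod_{s=1}^t\frac{\phi_{\Sigma_s}(x_s-m_s)}{\phi_{\Sigma_s^-}(x_s-A_{s-1}m_{s-1})},\qquad L_0=1. \tag{II.4}$$

**Lemma 1** (Mean one along every path). *If $\Sigma$ is regular, then $\mathbf E\,L_n(X^n,m^n)=1$ for every nonrandom $m^n\in\mathbb S_1\times\dots\times\mathbb S_n$.*

*Proof.* Let $\mathbb P$ be the underlying probability and $d\mathbb P_t=L_t(X^t,m^t)\,d\mathbb P$. We show by induction that $\mathbb P_t$ is a probability measure under which $X_t\in G(m_t,\Sigma_t)$. This is trivial for $t=0$.

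Since $L_{t-1}$ depends only on $X^{t-1}$, under $\mathbb P_{t-1}$ the noise $N_t$ keeps its law and its independence from $X^{t-1}$. By (I.1) and (II.1), $X_t\in G(A_{t-1}m_{t-1},\Sigma_t^-)$ under $\mathbb P_{t-1}$. Its density is therefore the denominator of the $t$-th factor of (II.4). Multiplying by that factor, which is a function of $X_t$ alone, leaves the numerator, the density of $G(m_t,\Sigma_t)$. ∎

### C. Lower Bound for an Arbitrary Causal Test Channel

**Theorem 1.** *Let $Y^n$ be admissible for the source (I.1), with $I(X^n;Y^n)<\infty$. Put $\widehat X_t=\mathbf E\{X_t|Y^t\}$ and $\Sigma_t=\operatorname{cov}(X_t-\widehat X_t)$. Then*

*(a) $\Sigma$ is a regular element of $\mathcal M(\Delta_1,\Delta_2)$;*

*(b) $I(X^n;Y^n)\ge r(\Sigma)$.*

*Proof.* (a) By (C), $N_t=X_t-A_{t-1}X_{t-1}$ is conditionally independent of $Y^{t-1}$ given $X^{t-1}$. It is also independent of $X^{t-1}$, hence of the pair $(X^{t-1},Y^{t-1})$. So, with $\widehat X_0=0$, the vector

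$$X_t-A_{t-1}\widehat X_{t-1}=A_{t-1}(X_{t-1}-\widehat X_{t-1})+N_t \tag{II.5}$$

has mean zero and covariance $\Sigma_t^-$.

Among square-integrable functions of $Y^t$, the conditional mean has the smallest mean-square error matrix. Comparing it with $A_{t-1}\widehat X_{t-1}$ gives $\Sigma_t\preceq\Sigma_t^-$. Comparing it with $Y_t$ gives the two trace constraints.

If $\Sigma$ were not regular, some nonzero $u\in\mathbb S_t$ would satisfy $\Sigma_tu=0$. The nondegenerate Gaussian variable $u^{\mathsf T}X_t$ would then equal $u^{\mathsf T}\widehat X_t$ a.s., which (F2) excludes.

(b) Choose versions of $\widehat X_t$ with values in $\mathbb S_t$, and regard $L=L_n(X^n,\widehat X^n)$ as a function of $(X^n,Y^n)$. Fixing $Y^n$ fixes the path $\widehat X^n$, so Lemma 1 gives $\int L\,d(\mathbf P_{X^n}\times\mathbf P_{Y^n})=1$. Under the true joint law, (F1) and (II.5) give $\mathbf E\log L=r(\Sigma)$.

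Let $\rho$ be the density of $\mathbf P_{X^n,Y^n}$ with respect to $\mathbf P_{X^n}\times\mathbf P_{Y^n}$. Then

$$r(\Sigma)-I(X^n;Y^n)=\mathbf E\log\frac L\rho\le\mathbf E\frac L\rho-1\le\int L\,d(\mathbf P_{X^n}\times\mathbf P_{Y^n})-1=0. \tag{II.6}$$

∎

## III. Realization and Characterization of the Joint NRDF with Individual Square-Error Criteria

It remains to attain the bound. Given an error sequence $\Sigma$, consider the test channel of [8],

$$Y_t=H_tX_t+(I_p-H_t)A_{t-1}Y_{t-1}+V_t,\qquad Y_0=0. \tag{III.1}$$

Here the $V_t\in G(0,Q_{V_t})$ are independent of one another and of $X^n$, and

$$H_t\Sigma_t^-=\Sigma_t^--\Sigma_t=\Sigma_t^-H_t^{\mathsf T}\succeq0, \tag{III.2}$$

$$Q_{V_t}=H_t\Sigma_t^--H_t\Sigma_t^-H_t^{\mathsf T}. \tag{III.3}$$

**Lemma 2** (Realization). *Let $\Sigma$ be any error sequence. Then (III.2) has a solution, and every solution gives $Q_{V_t}\succeq0$. The process (III.1) satisfies (C), the error $X_t-Y_t\in G(0,\Sigma_t)$ is independent of $Y^t$, and*

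$$I(X^n;Y^n)=\sum_{t=1}^nI(X_t;Y_t|Y_{t-1})=r(\Sigma). \tag{III.4}$$

*Proof.* Since $\operatorname{ran}\Sigma_t\subseteq\operatorname{ran}\Sigma_t^-$, the matrix $I_p-\Sigma_t(\Sigma_t^-)^\dagger$ solves (III.2). Let $H_t$ be any solution, and take independent $Z\in G(0,\Sigma_t^--\Sigma_t)$ and $E\in G(0,\Sigma_t)$. By (III.2), the residual $Z-H_t(Z+E)$ is uncorrelated with $Z+E\in G(0,\Sigma_t^-)$, hence independent of it. Its covariance is (III.3), so $Q_{V_t}\succeq0$.

Condition (C) holds because $Y^t$ is a function of $(X^t,V^t)$.

Suppose that $X_{t-1}-Y_{t-1}\in G(0,\Sigma_{t-1})$ is independent of $Y^{t-1}$, which is trivial for $t=1$. Put

$$E_t^-=X_t-A_{t-1}Y_{t-1},\qquad Z_t=Y_t-A_{t-1}Y_{t-1}=H_tE_t^-+V_t.$$

Then $E_t^-=A_{t-1}(X_{t-1}-Y_{t-1})+N_t\in G(0,\Sigma_t^-)$, and $E_t^-,V_t,Y^{t-1}$ are mutually independent. Hence $(E_t^-,Z_t)$ is a copy of $(Z+E,Z)$ that is independent of $Y^{t-1}$. It follows that $X_t-Y_t=E_t^--Z_t\in G(0,\Sigma_t)$ is independent of $(Y^{t-1},Z_t)$, and so of $Y^t$. This completes the induction.

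The same description of $(E_t^-,Z_t)$ gives

$$I(X_t;Y_t|Y^{t-1})=I(X_t;Y_t|Y_{t-1})=I(Z+E;Z)=\frac12\log\frac{|\Sigma_t^-|}{|\Sigma_t|}.$$

The last equality follows from (F1) if $\operatorname{ran}\Sigma_t=\operatorname{ran}\Sigma_t^-$. Otherwise both sides are infinite, by (F2).

Finally, $V_t$ is independent of $(X^n,Y^{t-1})$, so $I(X^n;Y_t|Y^{t-1})=I(X_t;Y_t|Y^{t-1})$. The chain rule now gives (III.4). ∎

The next statement is [8, Theorem 4].

**Theorem 2.** *Consider the source (I.1), with arbitrary $Q_t\succeq0$, and let $\Delta_1,\Delta_2\in[0,\infty)$.*

*(a) The rate $r$ has a minimizer $\Sigma$ in $\mathcal M(\Delta_1,\Delta_2)$. For any minimizer, the conditionally Gaussian test channel $\mathbf P_{Y_t|Y_{t-1},X_t}$ given by (III.1)–(III.3) attains the infimum (I.2), and $\mathbf E\{X_t|Y^t\}=Y_t$. If all $Q_t\succ0$, then*

$$Q_{V_t}=\Sigma_t-\Sigma_t(\Sigma_t^-)^{-1}\Sigma_t\succeq0. \tag{III.5}$$

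*(b) With $Y^n$ denoting the realization (III.1) of $\Sigma$, and determinants read as in Section II-A,*

$$R(\Delta_1,\Delta_2)=\min_{\Sigma\in\mathcal M(\Delta_1,\Delta_2)}\sum_{t=1}^nI(X_t;Y_t|Y_{t-1})=\min_{\Sigma\in\mathcal M(\Delta_1,\Delta_2)}\frac12\sum_{t=1}^n\log\frac{|\Sigma_t^-|}{|\Sigma_t|}. \tag{III.6}$$

*The common value may be $+\infty$.*

*Proof.* Theorem 1 gives $R\ge\inf_{\mathcal M}r$. By Lemma 2, the realization of each $\Sigma\in\mathcal M$ is admissible, has information $r(\Sigma)$, and satisfies $\mathbf E\{X_t|Y^t\}=Y_t$. This proves (III.6) with infima, and shows that the realization of any minimizer is optimal.

The set $\mathcal M$ contains the zero sequence and is closed and bounded. A minimizer therefore exists if $r:\mathcal M\to[0,\infty]$ is continuous. Near a regular sequence all determinants are positive and are taken on the fixed spaces $\mathbb S_t$, so $r$ is continuous there. If $\Sigma$ is not regular, let $t$ be the first index with $\operatorname{ran}\Sigma_t\ne\mathbb S_t$. By (II.1) and (II.3), $\operatorname{ran}\Sigma_t^-=\mathbb S_t$. The $t$-th term of (II.2) is thus infinite at $\Sigma$ and tends to infinity as $\Sigma$ is approached. The other terms are nonnegative, so $r$ is continuous at $\Sigma$ too.

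If all $Q_t\succ0$, then $\Sigma_t^-\succ0$ and $H_t=I_p-\Sigma_t(\Sigma_t^-)^{-1}$. Hence $Q_{V_t}=H_t(\Sigma_t^--\Sigma_t^-H_t^{\mathsf T})=H_t\Sigma_t$, which is (III.5). ∎

The proof of the theorem of [8] is now complete. The rest of this section is supplementary.

**Example 1.** Let $X_{1,t}=X_{2,t}=\xi$ for all $t$, where $\xi\in G(0,\sigma^2)$ is scalar and $\sigma>0$. Every ordinary determinant in (III.6) vanishes. The error sequences are $\Sigma_t=s_t\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ with $\sigma^2\ge s_1\ge\dots\ge s_n\ge0$, and the rate telescopes to $\frac12\log(\sigma^2/s_n)$. Constant $s_t$ is optimal, so

$$R(\Delta_1,\Delta_2)=\max\Big\{0,\ \frac12\log\frac{\sigma^2}{\min(\Delta_1,\Delta_2)}\Big\}.$$

This is the cost of describing $\xi$ once, at the stricter of the two fidelities.

**Remark 1.** The phrase "the optimal test channel" in [8] cannot be read as asserting uniqueness. For large $\Delta_1,\Delta_2$, any sufficiently small noise independent of the source is an optimal reproduction, Gaussian or not. In the full-rank case, however, the equality case of (II.6) identifies the conditional means of all optimizers.

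**Corollary 1.** *Suppose that all $Q_t\succ0$ and $R(\Delta_1,\Delta_2)<\infty$. Let $Y^n$ be any optimal reproduction, with $\widehat X^n$ and $\Sigma$ as in Theorem 1. Then $\Sigma$ minimizes $r$ on $\mathcal M(\Delta_1,\Delta_2)$, and $(X^n,\widehat X^n)$ has the same law as the source together with the realization (III.1) of $\Sigma$.*

*Proof.* By Theorems 1 and 2, $\Sigma$ is a minimizer and (II.6) is an equality. This forces $\rho=L$. Let $\rho_t$ be the density of $\mathbf P_{X^t,Y^t}$ with respect to the product of its marginals, with $\rho_0=1$. Suppose that $\rho_t=L_t(x^t,\widehat x^t)$, as holds for $t=n$. Integrating out $y_t$ and using (C) gives, almost everywhere,

$$\frac{\rho_{t-1}(x^{t-1},y^{t-1})}{L_{t-1}(x^{t-1},\widehat x^{t-1})}\,\phi_{\Sigma_t^-}(x_t-A_{t-1}\widehat x_{t-1})=\mathbf E\big\{\phi_{\Sigma_t}(x_t-\widehat X_t)\,\big|\,Y^{t-1}=y^{t-1}\big\}.$$

Since $\mathbf P_{X^t}$ is equivalent to Lebesgue measure, we may integrate over $x_t\in\mathbb R^p$. This gives $\rho_{t-1}=L_{t-1}$. Taking Fourier transforms in $x_t$ then shows that, given $Y^{t-1}$, the law of $\widehat X_t$ is $G(A_{t-1}\widehat X_{t-1},\Sigma_t^--\Sigma_t)$.

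By downward induction on $t$, the law of $\widehat X^n$ is determined by $\Sigma$. So is the law of $(X^n,\widehat X^n)$, which has density $L_n$ with respect to $\mathbf P_{X^n}\times\mathbf P_{\widehat X^n}$. The realization (III.1) is also optimal, has the same $\Sigma$, and equals its own conditional mean process. The two laws therefore agree. ∎

## IV. Conclusions and Open Problems

The finite-horizon joint NRDF of a pair of Gaussian Markov processes with individual square-error criteria follows from one normalization identity and a direct check of the realization. The lower bound uses causality only to compute the covariance of (II.5). It uses the fidelity criteria only to place $\Sigma$ in $\mathcal M(\Delta_1,\Delta_2)$. The argument does not solve the matrix problem (III.6), whose computation was raised in [8] and is not addressed here.

## References

[1] A. K. Gorbunov and M. S. Pinsker, "Nonanticipatory and prognostic epsilon entropies and message generation rates," *Problems Inf. Transmiss.*, vol. 9, no. 3, pp. 184–191, 1973.

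[2] M. S. Derpich and J. Østergaard, "Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3131–3152, 2012.

[3] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, pp. 1549–1561, 2004.

[4] P. A. Stavrou, T. Charalambous, C. D. Charalambous, and S. Loyka, "Optimal estimation via nonanticipative rate distortion function and applications to time-varying Gauss–Markov processes," *SIAM J. Control Optim.*, vol. 56, no. 5, pp. 3731–3765, 2018.

[5] A. K. Gorbunov and M. S. Pinsker, "Prognostic epsilon entropy of a Gaussian message and a Gaussian source," *Problems Inf. Transmiss.*, vol. 10, no. 2, pp. 93–109, 1974.

[6] T. Tanaka, K.-K. K. Kim, P. A. Parrilo, and S. K. Mitter, "Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs," *IEEE Trans. Autom. Control*, vol. 62, no. 4, pp. 1896–1910, 2017.

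[7] C. D. Charalambous, T. Charalambous, C. Kourtellaris, and J. H. van Schuppen, "Structural properties of nonanticipatory epsilon entropy of multivariate Gaussian sources," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[8] C. D. Charalambous and E. Stylianou, "Joint nonanticipative rate distortion function for a tuple of random processes with individual fidelity criteria," arXiv:2103.15925, 2021.

[9] P. A. Stavrou, T. Tanaka, and S. Tatikonda, "The time-invariant multidimensional Gaussian sequential rate-distortion problem revisited," arXiv:1711.09853, 2017.

[10] S. Li and H. Kim, "Minimum rate for partially observable linear systems with side information: LQG plants and Gaussian-Markov sources," arXiv:2608.26917, 2026.

[11] P. A. Stavrou and Z. He, "Sequential lossy compression with causal conditional perception," arXiv:2609.08611, 2026.

[12] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," in *Proc. 54th Allerton Conf. Communication, Control, and Computing*, pp. 1157–1164, 2016.

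[13] T. Berger, *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.

[14] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, pp. 57–71, 1974.

[15] P. A. Stavrou and C. D. Charalambous, "Variational equalities of directed information and applications," arXiv:1301.6520, 2013.

[16] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, vol. 82, no. 1, pp. 35–45, 1960.
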